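# Generalized policy iteration can stall near any policy in reducible deterministic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized policy iteration, computed without approximation error, for deterministic control problems in continuous time with a finite horizon. The control is the velocity of the state. The costs are smooth, have bounded derivatives for bounded controls, and are uniformly convex in the control. We also assume that, near maturity, the Hamilton–Jacobi–Bellman equation has a reduction to one space variable. This holds for all scalar problems. In any dimension it holds for problems with one decoupled coordinate and, after a change of variables, for fully actuated linear-quadratic problems with a Riccati solution.

We prove that every policy that is bounded together with all its derivatives can be changed smoothly during the last ε units of time so that the iteration never improves it by more than ε. On a prescribed compact set of initial states, the values and trajectories of all iterates stay within ε of those of the original policy. This holds for exact policy iteration and for every prescribed sequence of relaxation parameters of the critic. In the multi-asset Almgren–Chriss model with linear impact and unconstrained rates, the iteration can remain forever close to the strategy that never trades.

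*Keywords:* Optimal control, Generalized policy iteration, Actor-critic methods, Loss of derivatives, Optimal liquidation

## 1. Introduction

Many deep learning methods for continuous-time control are built on policy iteration (PI). A critic evaluates the current policy, and an actor minimizes the Hamiltonian formed with the gradient of the critic. In generalized policy iteration (GPI) these steps may be stopped early. Dupret and Hainaut (2026) combine GPI with physics-informed neural networks to treat high-dimensional problems whose optimal control is not explicit. Because their scheme acts on the whole time-space domain, one hopes that it escapes the local optima of trajectory-based methods. Their Theorem 3.4 asserts uniform convergence to the value function when network approximation errors are ignored.

Their main application, optimal liquidation, leads to a first-order Hamilton–Jacobi–Bellman (HJB) equation, since inventories carry no noise. For such equations the values of the iterates are known to decrease. The question is how much they must decrease.

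We show that, for the class of problems defined in Section 2, no positive amount of improvement is guaranteed. The class consists of smooth, fully actuated deterministic problems, uniformly convex in the control, that reduce to one variable near maturity. Our contributions are the following.

1. Any smooth bounded policy, however poor, can be altered on an arbitrarily short final time interval so that every iterate follows nearly the same trajectories at nearly the same cost. This holds simultaneously for all initial states in a given compact set (Theorem 3.2).
2. Relaxing the critic does not prevent this. Moreover, any smooth bounded function with the right terminal value and a nonpositive HJB residual is approximated, on compact sets, by all the critics of some run (Corollary 3.3). The sign condition maintained by GPI is thus essentially the only constraint on its outcome.
3. The result applies to fully actuated linear-quadratic problems in every dimension, including linear multi-asset liquidation (Section 4).

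Here "smooth bounded" means bounded together with all derivatives. All iterates are smooth and all minimizers are unique, so neither ties nor ill-posedness play a role.

The proof has three ingredients. First, when every second iterate is tangent to a common curve, the iteration amplifies thin perturbations by one derivative every two steps. A single smooth initial policy can therefore plant an arbitrarily steep ridge in every later critic. Second, each ridge is carried by the preceding policy and traps the next ridge. This produces walls that move with the initial policy and that no iterate can cross. Third, the walls can be folded so that a trajectory of bounded cost has almost no freedom of motion between them.

Section 2 gives the setting and reviews earlier work. Section 3 presents the algorithm and the main theorem. Section 4 treats linear-quadratic control and liquidation, and Section 5 concludes. The main proof is in the Appendix.

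## 2. Deterministic optimal control

Write $C_b^\infty$ for the space of smooth functions that are bounded together with all their derivatives. A *policy* is a map $u\in C_b^\infty([0,T]\times\mathbb R^n;\mathbb R^n)$. Its cost is

$$
V^u(t,x)=\phi(X_T)+\int_t^T\ell\big(s,X_s,u(s,X_s)\big)\,ds,\qquad \dot X_s=u(s,X_s),\quad X_t=x. \tag{2.1}
$$

**Assumption 2.1.** *We have $\phi\in C_b^\infty$. The function $\ell$ is smooth, and it is bounded with all its derivatives on $[0,T]\times\mathbb R^n\times\{|u|\le R\}$ for every $R$. Moreover, $\ell_{uu}\ge cI$ for some $c>0$.*

The minimized Hamiltonian is $H(t,x,p)=\min_u\{\ell(t,x,u)+p\cdot u\}$. The minimizer $\hat u(t,x,p)$ is unique and smooth, with bounded derivatives for bounded $p$. It need not be explicit. As in Dupret and Hainaut (2026), we use the modified Hamiltonian

$$
\tilde{\mathcal H}(S,u)=S_t+\ell(t,x,u)+S_x\cdot u .
$$

**Assumption 2.2 (reducibility near maturity).** *There are $T_0<T$ and $W\in C_b^\infty([T_0,T]\times\mathbb R^n)$ with $W(T,\cdot)=\phi$ such that, for every $p\in\mathbb R$, the function*

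$$
W_t+H(t,x,W_x+p\,e_n)
$$

*depends on $x$ only through $x_n$. Here $e_n$ is the last coordinate vector.*

This assumption places no restriction on the running cost before $T_0$.

**Example 1.** Under Assumption 2.1, Assumption 2.2 holds in each of the following cases.

- The state is scalar. Take $W=\phi$.
- The functions $\phi$ and, near maturity, $\ell$ depend on the state only through $x_n$. The controls may be coupled in any way. Again take $W=\phi$.
- One coordinate is decoupled near maturity. Writing $x=(x',x_n)$, this means $\ell=\ell_1(t,x',u')+\ell_2(t,x_n,u_n)$ and $\phi=\phi_1(x')+\phi_2(x_n)$. Take $W=W_1+\phi_2$, where $W_1$ is the short-time classical solution of the HJB equation in $x'$. The problem in $x'$ is otherwise arbitrary.

### 2.1. Literature review

For deterministic problems, PI goes back at least to Leake and Liu (1967) and Saridis and Lee (1979). Convergence statements, mostly for infinite horizons, also appear in Beard et al. (1997), Abu-Khalaf and Lewis (2005) and Meng et al. (2024).

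Lee et al. (2014) point out that convergence of values does not give convergence of gradients. Kundu and Kunisch (2020) note that the usual appeal to Dini's theorem needs a continuous limit. They prove optimality assuming a $C^1$ limit and equicontinuous gradients, and leave the verification of these hypotheses open. Further convergence analyses under additional assumptions are given by Lee and Sutton (2021) and Ehring et al. (2025).

Tang et al. (2023) observe that each iteration consumes a derivative, and they obtain exponential convergence after adding numerical viscosity. With nondegenerate uncontrolled noise, convergence rates are proved by Kerimkulov et al. (2020) and Gomes et al. (2026).

In undiscounted discrete time, PI may stop at a suboptimal fixed point (Bertsekas, 2015, Example 3). That cannot happen here, because a smooth fixed point solves the HJB equation and is optimal by verification. Our construction instead uses the loss of derivatives noted by Tang et al. It also borrows two classical devices. Corrections are summed as in Borel's lemma on Taylor series. The folded walls are modelled on the corrugations of Nash (1954) and the labyrinths of Jorge and Xavier (1980).

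## 3. Generalized policy iteration with early termination

We model early termination by letting the critic remove a fraction $\alpha_k$ of its residual.

> **Algorithm 1.** Choose a policy $u^{(0)}$ and numbers $\alpha_k\in(0,1]$, $k\ge1$. Set $V^{(1)}=V^{u^{(0)}}$. For $k=1,2,\dots$:
>
> **Actor.** $u^{(k)}(t,x)=\hat u\big(t,x,V^{(k)}_x(t,x)\big)$.
>
> **Critic.** $V^{(k+1)}=(1-\alpha_k)V^{(k)}+\alpha_kV^{u^{(k)}}$.

The choice $\alpha_k\equiv1$ is exact PI. If $\ell$ is quadratic in $u$, the same policies result from an exact critic and an actor that moves a fraction $\alpha_k$ of the way to the minimizer.

**Lemma 3.1.** *Under Assumption 2.1, all iterates belong to $C_b^\infty$. Each depends continuously on $u^{(0)}$, both in $C_b^\infty$ and in $C^\infty_{\rm loc}$. For $k\ge1$,*

$$
\tilde{\mathcal H}(V^{(k)},u^{(k)})\le\tilde{\mathcal H}(V^{(k+1)},u^{(k)})\le0,\qquad
\tilde{\mathcal H}(V^{(k+1)},u^{(k+1)})\le\tilde{\mathcal H}(V^{(k+1)},u^{(k)}), \tag{3.1}
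$$

*and $V^{u^{(k)}}\le V^{(k+1)}\le V^{(k)}$.*

*Proof.* Regularity and continuity follow by induction from (2.1) and the smooth dependence of flows on vector fields. The actor step cannot increase $\tilde{\mathcal H}$, and the critic step multiplies it by $1-\alpha_k$. Since $\tilde{\mathcal H}(V^{(1)},u^{(0)})=0$, this gives (3.1). Integrating $\tilde{\mathcal H}(V^{(k)},u^{(k)})\le0$ along trajectories gives $V^{u^{(k)}}\le V^{(k)}$, and $V^{(k+1)}$ lies between these two functions. ∎

Our main result is the following.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $u$ be any policy. There is a constant $C$, depending only on the problem and on $u$, with the following property. For every sequence $(\alpha_k)$ in $(0,1]$, every compact $D\subset\mathbb R^n$ and every $\varepsilon>0$, there is a policy $u^{(0)}$ with*

$$
|u^{(0)}|\le C,\qquad u^{(0)}(t,\cdot)=u(t,\cdot)\quad\text{for }t\le T-\varepsilon,
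$$

*such that the iterates of Algorithm 1 satisfy*

$$
V^u-\varepsilon\le V^{u^{(k)}}\le V^{(k)}\le V^u+\varepsilon\quad\text{on }[0,T]\times D,\quad\text{for all }k\ge1. \tag{3.2}
$$

*Moreover, for every $k$, the trajectories of $u^{(k)}$ and $u$ from any point of $[0,T]\times D$ stay within distance $\varepsilon$ of each other up to time $T$.*

The proof is given in Appendix 6.1.

By (3.1), every critic satisfies $S_t+H(t,x,S_x)\le0$ and $S(T,\cdot)=\phi$. The next corollary is an approximate converse.

**Corollary 3.3.** *Let Assumptions 2.1 and 2.2 hold. Let $S\in C_b^\infty$ satisfy $S_t+H(t,x,S_x)\le0$ and $S(T,\cdot)=\phi$. For all $(\alpha_k)$, $D$ and $\varepsilon$ as above, some initial policy gives $|V^{(k)}-S|\le\varepsilon$ on $[0,T]\times D$ for all $k\ge1$.*

*Proof.* Put $S'=S+\varepsilon(T-t)/(2T)$. At each $(t,x)$, the function

$$
s\mapsto\tilde{\mathcal H}\big(S',\hat u(t,x,S_x)+se_1\big)
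$$

is uniformly convex. Its minimum is attained at $s=0$ and lies in a fixed compact subset of $(-\infty,0)$. It therefore has a unique positive zero $s(t,x)$, which is bounded above and away from $0$. By the implicit function theorem, $s\in C_b^\infty$. Hence $S'=V^u$ for the policy $u=\hat u+se_1$. Apply Theorem 3.2 with $\varepsilon/2$. ∎

**Corollary 3.4.** *In the setting of Theorem 3.2, for every $K$ there is an initial policy given by a tanh network with one hidden layer for which (3.2) holds, with $2\varepsilon$ in place of $\varepsilon$, for $1\le k\le K$.*

*Proof.* Such networks belong to $C_b^\infty$, and they are dense in $C^m$ on compact sets for every $m$ (Hornik, 1991). Approximate $u^{(0)}$ in $C^\infty_{\rm loc}$ and use Lemma 3.1. ∎

The inequalities (3.1) are the pointwise termination tests of Algorithm 3 in Dupret and Hainaut (2026), whose standing assumptions allow zero volatility. Theorem 3.2 shows that these tests do not imply the convergence asserted in their Theorem 3.4, even with exact representation and complete minimization at every step.

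Compactness of the state space and positivity of the costs do not help. Take $n=1$, $\ell=u^2/2$, $\phi=1$ and a nonzero policy $u$ with compact support. The policy $u^{(0)}$ constructed below then has compact support, and a large interval is invariant under all iterates.

## 4. A linear-quadratic example in mathematical finance

Consider dynamics $\dot X=A(t)X+B(t)u$ with $B(t)$ invertible. Let the costs be quadratic with $\ell_{uu}=R(t)>0$, and let all coefficients be smooth in time. Suppose that the Riccati equation has a solution on $[0,T]$. Denote the value function by $V$ and the optimal feedback by $u^*$.

**Corollary 4.1.** *For such a problem, in any dimension, Theorem 3.2 holds for policies in $u^*+C_b^\infty$, with the bound $|u^{(0)}-u^*|\le C$.*

*Proof.* Let $\Phi(t)$ be the fundamental matrix of the optimal closed loop. Put $z=\Phi^{-1}x$ and $v=\Phi^{-1}B(u-u^*)$. For $S(t,x)=V(t,x)+w(t,z)$, completing the square gives

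$$
S_t+S_x\cdot(Ax+Bu)+\ell=w_t+w_z\cdot v+\tfrac12\,v^\top(B^{-1}\Phi)^\top R\,(B^{-1}\Phi)\,v .
$$

The algorithm is thus conjugate to Algorithm 1 for $\dot z=v$, with a state-independent running cost and zero terminal cost. That problem satisfies both assumptions, with $W=0$. ∎

With linear impact functions, the multi-asset model in Section 6.1 of Dupret and Hainaut (2026), which extends Almgren and Chriss (2001), reduces to

$$
\dot q=-u,\qquad \ell=u^\top\kappa u+q^\top b\,u+\varphi\,q^\top\Sigma q,\qquad \phi(q)=\pi|q|^2 .
$$

Here $\kappa$ is a positive diagonal matrix and $\varphi\Sigma\ge0$. We allow trading rates of either sign. The Riccati equation is solvable, for instance, when $b$ is symmetric and $b\le2\pi I$.

Apply Corollary 4.1 to a policy that vanishes on a large ball and equals $u^*$ outside a larger one. Every iterate then keeps the inventory within $\varepsilon$ of its initial value until maturity.

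For the one-asset parameters of that paper, namely $T=1$, $\kappa=0.2$, $b=0.1$, $\pi=0.5$ and $\varphi=0.1$, the optimal cost at time $0$ is about $0.233\,q^2$. Nevertheless, there is a smooth initial policy from which every exact PI iterate costs at least $0.6\,q^2-\varepsilon$, for all $q\in[0,50]$.

## 5. Conclusion

Under Assumptions 2.1 and 2.2, exact or relaxed policy iteration can remain near any policy forever. Convexity of the problem, smoothness of all iterates and monotone improvement on the whole domain do not prevent this. A global convergence theorem in this class needs a further hypothesis, such as bounds on derivatives that are uniform in the iteration, or a modification such as added viscosity.

The initial policies we construct are special, and they depend on $(\alpha_k)$. We make no claim about typical initializations or about gradient training of finite networks. Sign constraints and the power-law impacts of Dupret and Hainaut are not covered. We do not know whether Assumption 2.2 can be removed, or whether the initial policy in Theorem 3.2 can be chosen real analytic.

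## 6. Appendix

### 6.1. Proof of Theorem 3.2

From now on, $t$ denotes time to maturity. Put

$$
L(t,x,b)=\ell(T-t,x,-b),\qquad \mathsf H(t,x,p)=\max_b\{p\cdot b-L(t,x,b)\}.
$$

Assumption 2.1 gives, uniformly in $(t,x)$,

$$
L(t,x,b)\ge \tfrac c4|b|^2-C,\qquad \mathsf H(t,x,p)/|p|\to\infty\quad\text{as }|p|\to\infty. \tag{6.1}
$$

Let $b,b_k,E,E_k,U_k$ be the time reversals of $-u,-u^{(k)},V^u,V^{u^{(k)}},V^{(k)}$, respectively. Set $\alpha_0=1$, and omit all terms that carry the factor $1-\alpha_0$. The algorithm becomes

$$
\begin{gathered}
\partial_tE_k+b_k\cdot\nabla E_k=L(t,x,b_k),\qquad E_k(0,\cdot)=\phi,\\
U_{k+1}=(1-\alpha_k)U_k+\alpha_kE_k,\qquad b_{k+1}=\mathsf H_p(t,x,\nabla U_{k+1}).
\end{gathered} \tag{6.2}
$$

A *characteristic* of $b_k$ is a solution of $\dot x=b_k(t,x)$, that is, a controlled trajectory run backwards.

**First part: the scalar scheme.** Reverse time in $W$ as well. For $t\le T-T_0$, Assumption 2.2 gives

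$$
\partial_tW+\mathsf H(t,x,\nabla W+pe_n)=G(t,x_n,p).
$$

We write $y=x_n$ and often suppress the arguments $(t,y)$. The function $G$ is superlinear in $p$ and satisfies $G_{pp}>0$. Let $\Lambda(t,y,v)$ be its Legendre transform. Both functions are smooth, with bounded derivatives when the last argument is bounded.

Given $p_0(t,y)\in C_b^\infty$, define

$$
\begin{gathered}
c_k=G_p(p_k),\qquad \partial_tY_k+c_k\partial_yY_k=\Lambda(c_k),\qquad Y_k(0,\cdot)=0,\\
w_{k+1}=(1-\alpha_k)w_k+\alpha_kY_k,\qquad p_{k+1}=\partial_yw_{k+1}.
\end{gathered} \tag{6.3}
$$

Eliminating $Y_k$ gives

$$
\partial_t\big(w_{k+1}-(1-\alpha_k)w_k\big)+F_k(p_k,p_{k+1})=0,\qquad F_k(p,q)=\alpha_kG(p)+G_p(p)(q-p). \tag{6.4}
$$

Fix $t_*>0$ with $4t_*<T-T_0$, and suppose that

$$
b_0=\mathsf H_p(t,x,\nabla W+p_0e_n)\quad\text{for }t\le t_*. \tag{6.5}
$$

Substitution in (6.2) shows inductively that $E_k=W+Y_k$ and $U_{k+1}=W+w_{k+1}$ for $t\le t_*$.

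**Second part: prescribing one more iterate.** Fix a point $P=(t_*,y_*)$. For $i=0,1$, let $\gamma_i$ be the solution near $t_*$ of the second-order equation

$$
\Lambda_y(t,\gamma,\gamma')-\frac d{dt}\Lambda_v(t,\gamma,\gamma')=e^{-1/(t-t_*)^2}\sin\frac1{t-t_*},\qquad \gamma(t_*)=y_*,\quad\gamma'(t_*)=i. \tag{6.6}
$$

The right side is extended by $0$ at $t_*$. These smooth curves cross transversally at $P$. Along each of them, the Euler–Lagrange expression takes both signs in every left neighbourhood of $t_*$.

Write $\gamma_j=\gamma_{j\bmod2}$. We call $p_0$ *$K$-aligned at $P$* if, for some $\tau>0$,

$$
c_j(t,\gamma_j(t))=\gamma_j'(t)\qquad\text{for }0\le j\le K,\quad t_*-\tau\le t\le t_*.
$$

**Proposition 6.1.** *Let $p_0$ be $K$-aligned at $P$, and let $M,\eta>0$. For small $\delta>0$ there are functions $p_0^\delta$, with $p_0^\delta-p_0$ smooth and compactly supported in $\{0<t<t_*\}$, such that:*

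*(a) $p_0^\delta\to p_0$ in $C^{\lfloor K/2\rfloor}$ as $\delta\to0$;*

*(b) $w_j^\delta(t_*,\cdot)\to w_j(t_*,\cdot)$ in $C_b^\infty$ for $1\le j\le K$;*

*(c) $p_0^\delta$ is $(K+1)$-aligned at $P$;*

*(d) $p^\delta_{K+1}(t_*,y_*\mp\delta)=\pm M$;*

*(e) for $t\le t_*$, the changes in $p_0,w_1,\dots,w_{K+1}$ are supported in $\{|y-y_*|<\eta/2\}$.*

*Proof. Step 1: coordinates and geometry.* We change the space coordinate. The new coordinate of $(t,y)$ is the position at time $t_*$, minus $y_*$, of the $c_K$-characteristic through $(t,y)$.

Under a change of variable $z=z(t,y)$, equations (6.3) and (6.4) keep their form, with Hamiltonian $G(t,y,z_yp)+z_tp$. The Euler–Lagrange expression is multiplied by a nonvanishing factor. We may therefore assume that $y_*=0$, that $c_K\equiv0$, and that $\gamma_K=0$ just before $t_*$. After a reflection if necessary, $\beta:=\gamma_{K+1}'(t_*)>0$.

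For $j<K$, put

$$
m_j=\partial_pF_j(p_j,p_{j+1})=G_{pp}(p_j)(p_{j+1}-p_j)-(1-\alpha_j)c_j,\qquad s_j=-\frac{1-\alpha_j}{m_j}.
$$

At $P$ there are two cases.

- If $K-j$ is even, then $(c_j,c_{j+1})=(0,\beta)$. Hence $m_j>0$ and $s_j\le0$.
- If $K-j$ is odd, then $(c_j,c_{j+1})=(\beta,0)$. Hence $m_j<-(1-\alpha_j)\beta$ and $0\le s_j<1/\beta$.

Choose $0<\lambda<1/\beta$ and $C_0\ge\lambda$ such that $-C_0<s_j(P)<\lambda$ for all $j<K$. Then choose $\nu>0$ with

$$
\lambda(\beta+\nu)<1,\qquad C_0\nu<1. \tag{6.7}
$$

Take a small box $\mathcal B=\{|t-t_*|\le\tau,\ |y|\le\rho_0\}$ with $C_0\rho_0<\tau/4$. We require alignment on $[t_*-\tau,t_*]$ and, on $\mathcal B$,

$$
m_j\ne0,\quad -C_0<s_j<\lambda\quad(j<K),\qquad -\nu<c_j<\beta+\nu\quad(j\le K). \tag{6.8}
$$

For $t_*-\tau/4<t_0<t_1<t_2<t_*$ and $\rho>0$, put $J=[t_1,t_2]$ and $y^\pm=\max(\pm y,0)$, and define

$$
\begin{aligned}
\mathcal S&=\{t_1-\lambda y^--C_0y^+\le t\le t_2+C_0|y|\},\\
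\mathcal T&=\{t_0\le t\le t_*,\ \ -(\beta+\nu)(t_*-t)-\rho\le y\le\nu(t_*-t)+\rho\}.
\end{aligned}
$$

Choose first $t_0$ close to $t_*$, then $J$ much closer to $t_*$, and finally $\rho$ small. By (6.7), we can arrange that $\mathcal T$ lies in the interior of $\mathcal B$ and that $\mathcal S$ misses the edges $t=t_0$ and $t=t_*$ of $\mathcal T$.

By (6.6), we can also arrange that $\mathcal E(t)=\Lambda_y(t,0,0)-\frac d{dt}\Lambda_v(t,0,0)$ takes both signs inside $J$. Fix nonnegative functions $f_\pm\in C_c^\infty((t_1,t_2))$ with $\int\mathcal Ef_\pm\,dt=\pm1$.

*Step 2: the required change in $c_K$.* Since $\beta\neq0$, there is a smooth function $g$ near $0$ with

$$
g(\gamma_{K+1}(t))=\Lambda_v\big(t,\gamma_{K+1}(t),\gamma'_{K+1}(t)\big)-p_{K+1}\big(t,\gamma_{K+1}(t)\big).
$$

Let $\vartheta\in C_c^\infty((-\frac12,\frac12))$ equal $1$ near $0$. Define $\Delta(\sigma,\delta)$ by $\Delta(0,\delta)=0$ and

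$$
\alpha_K\,\partial_\sigma\Delta=\vartheta(\sigma)g(\delta\sigma)+\sum_\pm\vartheta(\sigma\pm1)\big(\pm M-p_{K+1}(t_*,\mp\delta)\big). \tag{6.9}
$$

Properties (c) and (d) will follow if, near $P$, the iterates up to index $K$ are unchanged and $Y_K$ is increased by $\delta\Delta(y/\delta,\delta)$ for $|y|\le2\delta$.

To achieve this, we displace the characteristics of $c_K$ during $J$. The resulting change of cost is

$$
I(y,a_+,a_-)=\int_J\big[\Lambda(t,\,y+a_+f_++a_-f_-,\,a_+f_+'+a_-f_-')-\Lambda(t,y,0)\big]\,dt .
$$

The function $\delta^{-1}I(\delta\sigma,\delta a_+,\delta a_-)$ is smooth up to $\delta=0$, where it equals $a_+-a_-$.

Choose a smooth nondecreasing function $a_-(\sigma)$ that is constant on each half-line $\pm\sigma\ge3$ and satisfies $a_-'\ge|\partial_\sigma\Delta(\cdot,0)|$. By the implicit function theorem and a cutoff, there is a function

$$
a_+(\sigma,\delta)=a_-(\sigma)+\Delta(\sigma,0)+r(\sigma,\delta),
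$$

with $r$ smooth, $r(\cdot,0)=0$ and $r=0$ for $|\sigma|\ge3$, such that

$$
I(\delta\sigma,\delta a_+,\delta a_-)=\delta\Delta(\sigma,\delta)\qquad\text{for }|\sigma|\le2. \tag{6.10}
$$

Put $X(t,\sigma,\delta)=\sigma+a_+f_+(t)+a_-f_-(t)$. For small $\delta$ we have $X_\sigma\ge\frac12$. The curves $y=\delta X(t,\sigma,\delta)$ are therefore the characteristics of a field $\delta v(t,y/\delta,\delta)$. The function $v$ is smooth up to $\delta=0$ and vanishes for $t\notin J$. For some fixed $R$, it depends only on $t$ in each of the regions $\pm y/\delta\ge R$.

This field replaces $c_K=0$ if we add $\partial_yd_K$ to $p_K$, where

$$
d_K(t,y)=\int_0^y\big[\Lambda_v\big(t,z,\delta v(t,z/\delta,\delta)\big)-\Lambda_v(t,z,0)\big]\,dz .
$$

*Step 3: solving the iteration backwards.* Say that a family $d=d^\delta$ of smooth functions on $\mathcal B$ has *order $m$* if:

- it vanishes outside $\mathcal S$ and on $y=0$;
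- $d(t,\delta\sigma)=\delta^{m+1}\hat d(t,\sigma,\delta)$ for $|\sigma|\le R+1$, with $\hat d$ smooth up to $\delta=0$;
- on each region $\pm y\ge R\delta$, it agrees with a function $d^\pm(t,y,\delta)$ that is smooth on $\mathcal B\times[0,\delta_0]$ and vanishes at $\delta=0$.

For such a family, $\partial_yd\to0$ in $C^{m-1}$. Also, $d\to0$ in $C^\infty$ outside any neighbourhood of $J\times\{0\}$. The family $d_K$ has order $1$.

For $j=K-1,\dots,0$, we solve

$$
\partial_t\big(d_{j+1}-(1-\alpha_j)d_j\big)+F_j(p_j+\partial_yd_j,\ p_{j+1}+\partial_yd_{j+1})=F_j(p_j,p_{j+1}),\qquad d_j(t,0)=0. \tag{6.11}
$$

Since $m_j\ne0$, for small derivatives this is equivalent to

$$
\partial_yd_j=\Phi_j\big(t,y,\ \partial_yd_{j+1},\ \partial_td_{j+1}-(1-\alpha_j)\partial_td_j\big). \tag{6.12}
$$

Here $\Phi_j$ is smooth and $\Phi_j(t,y,0,0)=0$. At $(t,y,0,0)$, its derivatives in the last two arguments are $-c_j/m_j$ and $-1/m_j$.

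We treat (6.12) as an evolution equation in $y$. To avoid boundaries in $t$, extend $\Phi_j$ by composing its first argument with a smooth map of $\mathbb R$ into $[t_*-\tau,t_*+\tau]$. Take this map to be the identity for $|t-t_*|\le\tau/2$ and locally constant for large $|t|$. This changes nothing on $\mathcal S\cap\mathcal B$.

We use a standard consequence of the method of characteristics. If a first-order Cauchy problem depends smoothly on $\delta$ and has a smooth solution on a compact interval of evolution at $\delta=0$, then it has one for small $\delta$, and that solution is smooth in $\delta$.

Suppose that $d_{j+1}$ has order $m\ge1$. Substitute $d_j(t,\delta\sigma)=\delta^{m+1}\hat d_j$ in (6.12) and divide by $\delta^m$. The resulting equation is smooth up to $\delta=0$, where it becomes

$$
\partial_\sigma\hat d_j=-\frac{c_j(t,0)}{m_j(t,0)}\,\partial_\sigma\hat d_{j+1},\qquad \hat d_j|_{\sigma=0}=0. \tag{6.13}
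$$

Hence $\hat d_j$ exists and is smooth for $|\sigma|\le R+1$ and small $\delta$.

Next solve (6.12), with $d_{j+1}^\pm$ in place of $d_{j+1}$, from the data just obtained at $y=\pm R\delta$. At $\delta=0$ the solution is zero. This gives the functions $d_j^\pm$, which agree with the inner solution on the overlaps by uniqueness.

Outside $\mathcal S$ we have $d_{j+1}=0$. There, (6.12) makes $d_j$ constant along curves of slope $dt/dy=s_j+o(1)$. By (6.8), such a curve stays outside $\mathcal S$ when followed towards $y=0$. Hence $d_j=0$ outside $\mathcal S$, and $d_j$ has order $m$.

If $K-j$ is even, alignment gives $c_j(t,0)=0$ on $J$. At $\delta=0$, the function $\hat d_{j+1}$ is supported in $t\in J$. Equation (6.13) then shows that $\hat d_j$ vanishes at $\delta=0$, so $d_j$ has order $m+1$. This gain occurs $\lfloor K/2\rfloor$ times. Thus $d_0$ has order $1+\lfloor K/2\rfloor$.

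*Step 4: the perturbed iteration.* Choose a cutoff $\theta$, independent of $\delta$, that equals $1$ near $\mathcal S\cap\mathcal T$. Let it be supported in a small neighbourhood of that set within $\mathcal B\cap\{t_0<t<t_*\}$. Put

$$
p_0^\delta=p_0+\theta\,\partial_yd_0 .
$$

Step 3 gives (a).

Nothing changes for $t\le t_0$. For small $\delta$, the speeds $G_p(p_j+\partial_yd_j)$ lie in $(-\nu,\beta+\nu)$. Their characteristics, followed backwards from a point of $\mathcal T$, therefore stay in $\mathcal T$ down to time $t_0$. Equations (6.4) and (6.11), with uniqueness for linear transport equations, give inductively

$$
w_j^\delta=w_j+d_j\quad\text{on }\mathcal T,\qquad1\le j\le K. \tag{6.14}
$$

In particular, the iterates up to index $K$ are unchanged near $P$, and $c_K^\delta=\delta v(t,y/\delta,\delta)$ on $\mathcal T$. By (6.10),

$$
Y_K^\delta=Y_K+\delta\Delta(y/\delta,\delta)\qquad\text{for }t_2\le t\le t_*,\quad|y|\le2\delta.
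$$

Together with (6.9), this proves (c) and (d).

Changes in the iterates up to index $K+1$ spread at speed at most $\max_{j\le K}\sup|c_j|$. This gives (e), provided $t_0$ was chosen close enough to $t_*$ and $\rho$ small enough.

For (b), we show by induction that the iterates up to index $K$ converge in $C^\infty$ on $\{t\le t_*\}$ away from $J\times\{0\}$. This holds for $p_0^\delta$. Assume it at an index $j<K$, and put $Z=Y_j^\delta-Y_j$. Away from $J\times\{0\}$, the function $(\partial_t+c_j^\delta\partial_y)Z$ tends to $0$ in $C^\infty$. By (6.14), so does $Z$ itself inside $\mathcal T$.

Let $\zeta$ be smooth, zero near $J\times\{0\}$, and equal to $1$ outside a small neighbourhood of that segment in the interior of $\mathcal T$. Then

$$
(\partial_t+c_j^\delta\partial_y)(\zeta Z)\to0\quad\text{in }C_b^\infty,
$$

and $\zeta Z$ has zero initial data. Off the support of $\zeta$, we may alter $c_j^\delta$ so that it converges in $C_b^\infty$ everywhere. Hence $\zeta Z\to0$ in $C_b^\infty$. This completes the induction and proves (b). ∎

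**Third part: ridges and folded walls.** We return to $\mathbb R^n$ and assume (6.5). For $t\ge t_*$, define $\xi_k$ by

$$
\partial_t\xi_k+b_k\cdot\nabla\xi_k=0,\qquad\xi_k(t_*,x)=x_n .
$$

Let $N_k$ be the sum of the $C^1$ norms of $b_k$ and $U_k$ on $[t_*,T]\times\mathbb R^n$, with $U_0$ omitted.

**Lemma 6.2.** *For every $B$ there is $M(B)>0$ with the following property. If $N_k\le B$ and $\pm p_{k+1}(t_*,y_*\mp\delta)\ge M(B)$, then no characteristic of $b_{k+1}$ leaves the slab $\{|\xi_k-y_*|\le\delta\}$ as $t$ increases in $[t_*,T]$.*

*Proof.* For $t\ge t_*$, we have $E_k=\tilde E_k+Y_k(t_*,\xi_k)$, where $\tilde E_k$ solves the transport equation in (6.2) with data $W(t_*,\cdot)$ at time $t_*$. Since $\alpha_k\partial_yY_k=p_{k+1}-(1-\alpha_k)p_k$, it follows that

$$
\nabla U_{k+1}=\Pi+p_{k+1}(t_*,\xi_k)\nabla\xi_k ,
$$

where $|\Pi|$, $|\nabla\xi_k|$ and $|\nabla\xi_k|^{-1}$ are bounded in terms of $B$.

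On the face $\xi_k=y_*\mp\delta$, put $\omega=\pm\nabla\xi_k$ and $M=\pm p_{k+1}(t_*,y_*\mp\delta)$. By convexity,

$$
\pm(\partial_t+b_{k+1}\cdot\nabla)\xi_k=\big(\mathsf H_p(\Pi+M\omega)-b_k\big)\cdot\omega\ \ge\ \frac{\mathsf H(\Pi+M\omega)-\mathsf H(\Pi)}M-b_k\cdot\omega .
$$

By (6.1), the right side is positive once $M$ exceeds a constant depending on $B$. The field $b_{k+1}$ then points strictly into the moving slab on both faces. ∎

For $\mu,\Gamma>0$, put $N=2\pi(\Gamma+\mu)/\mu^2$ and define

$$
\psi_1(x)=x_1,\qquad\psi_j(x)=x_j-\mu\sin\big(N\psi_{j-1}(x)\big),\quad 2\le j\le n.
$$

**Lemma 6.3.** *If $\psi_n$ oscillates by at most $\mu$ along a curve of length at most $\Gamma$, then every coordinate oscillates by at most $3\mu$ along that curve.*

*Proof.* Suppose that $\operatorname{osc}\psi_j\le\mu$. Then $\operatorname{osc}x_j\le3\mu$. If $j\ge2$, each passage of $\psi_{j-1}$ across an interval of length $2\pi/N$ makes the sine take both values $\pm1$. This forces $x_j$ to vary by at least $\mu$. There can be at most $\Gamma/\mu$ disjoint such passages. Hence

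$$
\operatorname{osc}\psi_{j-1}\le(\Gamma/\mu+1)\,2\pi/N=\mu .
$$

Conclude by downward induction on $j$. ∎

**Fourth part: construction of the initial policy.** The field $b_0$ built below satisfies $|b_0|\le C_1$, where $C_1$ depends only on the problem and on $b$. In particular, $C_1$ does not depend on $t_*$, $\mu$ or $\Gamma$. The constant $\Gamma$ will be specified in the fifth part and depends only on the problem, $b$ and $C_1$.

Take $t_*$ small with $4t_*\le\varepsilon$, and put $\mu=t_*/(2\sqrt n)$ and $\eta=\mu/6$. Consider finitely many consecutive points $y_i=i\eta$ that cover, with a margin $2\eta$, the interval

$$
|y|\le\max_{x\in D}|x_n|+C_1T.
$$

Attach the curves (6.6) to each point $P_i=(t_*,y_i)$. Since $\gamma_0'(t_*)=0$, there is a smooth compactly supported $c_0$ with $|c_0|\le1$ that is tangent to $\gamma_0$ near every $P_i$. Then $p_0^{[0]}=\Lambda_v(c_0)$ is $0$-aligned at every $P_i$.

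Put $\bar b=\mathsf H_p(\nabla W+p_0^{[0]}e_n)$. For $t\ge t_*$, we define $b_0$ once and for all in three stages.

1. On $[t_*,2t_*]$, put $b_0(t,x)=s'(t)\,\bar b(s(t),x)$. Here $s$ is smooth with values in $[t_*,2t_*]$ and $|s'|\le1$. It equals $t$ near $t_*$ and equals $t_*$ near $2t_*$. The flow across this interval is the identity.
2. On $[2t_*,3t_*]$, let $b_0$ generate the triangular diffeomorphisms
$$
x_1=z_1,\qquad x_j=z_j+\chi(t)\,\mu\sin(Nz_{j-1})\quad(j\ge2).
$$
Here $\chi$ rises smoothly from $0$ to $1$, is constant near the endpoints, and satisfies $|\chi'|\le2/t_*$. Thus $|b_0|\le1$ on this interval.
3. For $t\ge3t_*$, put $b_0=\chi_1(t)\,b$. Here $0\le\chi_1\le1$ is smooth, vanishes near $3t_*$, and equals $1$ for $t\ge4t_*$.

Let $\Psi_t$ be the flow of $\chi_1b$ from time $3t_*$. Then

$$
\xi_0(t,x)=\psi_n(\Psi_t^{-1}x)\qquad\text{for }t\ge3t_*. \tag{6.15}
$$

On $[0,t_*]$ we use (6.5), with $p_0$ obtained as a limit. Suppose that $p_0^{[K]}$ is $K$-aligned at every $P_i$. Suppose also that numbers $B_k$ and $\eta>\delta_0>\delta_1>\dots$ have been chosen for $k<K$ so that

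$$
N_k<B_k,\qquad\pm p_{k+1}(t_*,y_i\mp\delta_k)>M(B_k)\qquad\text{for all }i. \tag{6.16}
$$

Set $B_K=N_K+1$. Apply Proposition 6.1 at every $P_i$, with $M=M(B_K)+1$ and a common small $\delta=\delta_K$. By (e), the perturbations do not interact up to index $K+1$, so they can be added. Call the result $p_0^{[K+1]}$.

On $[t_*,T]$, the iterates up to index $K$ depend continuously on $w_1(t_*,\cdot),\dots,w_K(t_*,\cdot)$. By (a)–(d), we can therefore take $\delta_K$ so small that:

- it is less than $\eta$ and less than all earlier $\delta_k$;
- $p_0^{[K+1]}$ is $(K+1)$-aligned at every $P_i$;
- (6.16) holds for all $k\le K$;
- $\|p_0^{[K+1]}-p_0^{[K]}\|_{C^{\lfloor K/2\rfloor}}\le2^{-K-1}$.

The sequence $p_0^{[K]}$ converges in $C_b^\infty$ to a function $p_0$. The difference $p_0-p_0^{[0]}$ is smooth, bounded by $1$, and zero for $t\ge t_*$. Hence $b_0\in C_b^\infty$ and $|b_0|\le C_1$. Also, $b_0=b$ for $t\ge4t_*$.

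By Lemma 3.1, the inequalities (6.16) hold non-strictly in the limit, for every $k$. A point with $|\xi_{k+1}-y_i|\le\delta_{k+1}$ lies on a characteristic of $b_{k+1}$ that starts, at time $t_*$, in the slab $\{|\xi_k-y_i|\le\delta_k\}$. Lemma 6.2 thus shows that these slabs are nested. Consequently,

$$
\{\xi_k=y_i\}\subset\{|\xi_0-y_i|\le\delta_0\}\qquad\text{for all }k\text{ and }i. \tag{6.17}
$$

**Fifth part: trajectories and costs.** From here on, $C$ denotes constants that depend only on the problem and on $b$.

At a fixed time $t\ge t_*$, the set $\{\xi_0>y_i+\delta_0\}$ is connected. By (6.17), it misses $\{\xi_k=y_i\}$. Since $\xi_k-\xi_0$ is bounded, we have $\xi_k>y_i$ on this set. In the same way, $\xi_k<y_i$ on $\{\xi_0<y_i-\delta_0\}$. As $\xi_k$ is constant along characteristics of $b_k$, no such characteristic visits both sets.

Fix $k$ and $(t,x)\in[4t_*,T]\times D$. Let $x(\cdot)$ and $\bar x(\cdot)$ be the characteristics of $b_k$ and $b$ that end at $(t,x)$. On each side of $\xi_0(t,x)$ there is a point $y_i$ at distance between $\eta$ and $2\eta$. Hence

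$$
|\xi_0(s,x(s))-\xi_0(t,x)|\le3\eta=\mu/2\qquad\text{for }t_*\le s\le t. \tag{6.18}
$$

Lemma 3.1 and the bound on $b_0$ give $E_k\le E_0\le C$. By (6.1),

$$
\int_0^t|\dot x|^2\,ds\le C. \tag{6.19}
$$

The maps $\Psi_s^{\pm1}$ have Lipschitz constants at most $C$. The curve $s\mapsto\Psi_s^{-1}x(s)$, for $3t_*\le s\le t$, therefore has length bounded by a constant. We take this constant as $\Gamma$.

By (6.15), (6.18) and Lemma 6.3, this curve has diameter at most $3\sqrt n\,\mu$. Since $\Psi_s^{-1}\bar x(s)$ is constant for $s\ge4t_*$, we obtain

$$
|x(s)-\bar x(s)|\le Ct_*\qquad\text{for }4t_*\le s\le t. \tag{6.20}
$$

By (6.19), both curves move by at most $C\sqrt{t_*}$ during $[0,4t_*]$. The same estimate covers endpoints with $t<4t_*$. This proves the assertion on trajectories when $t_*$ is small.

To compare costs, put $\varpi(s)=L_b(s,\bar x(s),\dot{\bar x}(s))$. This function and its derivative are bounded by $C$. Fenchel's inequality gives

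$$
L(s,x(s),\dot x(s))\ge\varpi\cdot\dot x(s)-\mathsf H(s,x(s),\varpi),
$$

with equality when $x(\cdot)$ is replaced by $\bar x(\cdot)$. Subtracting, integrating by parts and using (6.20), we find

$$
\int_{4t_*}^t\big[L(s,x,\dot x)-L(s,\bar x,\dot{\bar x})\big]\,ds\ge-Ct_*. \tag{6.21}
$$

Fenchel's inequality with the covector $\nabla\phi$ gives $E_k(s,\cdot)\ge\phi-Cs$. Since $b$ and $b_0$ are bounded, we also have

$$
|E(s,\cdot)-\phi|+|E_0(s,\cdot)-\phi|\le Cs.
$$

For $t\le4t_*$, these bounds give $E_k\ge E-Ct_*$ directly. For $t\ge4t_*$ and $x\in D$, the same inequality follows by applying them at $s=4t_*$ and using (6.20) and (6.21).

Finally, $b_0=b$ after time $4t_*$, so $E_0\le E+Ct_*$ everywhere. Together with Lemma 3.1, this yields

$$
E-Ct_*\le E_k\le U_k\le E_0\le E+Ct_*\qquad\text{on }[0,T]\times D,\quad\text{for all }k\ge1.
$$

Choosing $t_*$ small at the outset and reversing time gives (3.2). ∎

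## References

- Abu-Khalaf, M. and Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, 41(5):779–791.
- Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–40.
- Beard, R. W., Saridis, G. N., and Wen, J. T. (1997). Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica*, 33(12):2159–2177.
- Bertsekas, D. P. (2015). Value and policy iteration in optimal control and adaptive dynamic programming. arXiv:1507.01026.
- Dupret, J.-L. and Hainaut, D. (2026). Deep learning for high-dimensional continuous-time stochastic optimal control without explicit solution. LIDAM Reprint ISBA 2026/35.
- Ehring, T., Azmi, B., and Haasdonk, B. (2025). On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994.
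- Gomes, D. A., Guo, X., Kim, Y., Tran, H. V., and Zhang, Y. P. (2026). Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2):251–257.
- Jorge, L. P. and Xavier, F. (1980). A complete minimal surface in $\mathbb R^3$ between two parallel planes. *Annals of Mathematics*, 112(1):203–206.
- Kerimkulov, B., Šiška, D., and Szpruch, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM Journal on Control and Optimization*, 58(3):1314–1340.
- Kundu, S. and Kunisch, K. (2020). Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558.
- Leake, R. J. and Liu, R.-W. (1967). Construction of suboptimal control sequences. *SIAM Journal on Control*, 5(1):54–63.
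- Lee, J. Y., Park, J. B., and Choi, Y. H. (2014). Invariantly admissible policy iteration for a class of nonlinear optimal control problems. arXiv:1402.4187.
- Lee, J. and Sutton, R. S. (2021). Policy iterations for reinforcement learning problems in continuous time and space: fundamental theory and methods. *Automatica*, 126:109421.
- Meng, Y., Zhou, R., Mukherjee, A., Fitzsimmons, M., Song, C., and Liu, J. (2024). Physics-informed neural network policy iteration: algorithms, convergence, and verification. arXiv:2402.10119.
- Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60(3):383–396.
- Saridis, G. N. and Lee, C.-S. G. (1979). An approximation theory of optimal control for trainable manipulators. *IEEE Transactions on Systems, Man, and Cybernetics*, 9(3):152–159.
- Tang, W., Tran, H. V., and Zhang, Y. P. (2023). Policy iteration for the deterministic control problems: a viscosity approach. arXiv:2301.00419.
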